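\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\renewcommand{\labelenumi}{(\alph{enumi})}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The involutive Metropolis--Hastings kernel without commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Andrieu, Lee and Livingstone turns a finite measure, an involution and an acceptance function into a reversible Markov kernel. We extend it from measure spaces to arbitrary von Neumann algebras, and hence to quantum systems of any dimension, with no faithfulness assumption on the target. If the involution moves the target by $\epsilon$ in total variation, our channel accepts its first proposal with probability at least $1-\epsilon$, reproduces that proposal with fidelity at least $(1-\epsilon)^2$, and uses the involution $1+\epsilon$ times on average. These bounds are sharp. The channel dominates the heat-bath channel in the sense of Dirichlet forms. For Gibbs states it can be simulated on warm inputs with polynomially many queries to the Hamiltonian. The filter rules behind existing exact quantum Metropolis algorithms cannot match it: in the worst case they lose at least a constant multiple of $\epsilon^{2/3}$ in fidelity.
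\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a distribution $\mu$ on a measurable space $E$ is to be sampled by running a Markov chain. Correctness of the chain is usually certified by detailed balance, and \citet[Theorem 3]{ALL} reduce most such verifications to one statement. Let $\phi$ be a measurable involution of $E$. Let $a$ be an acceptance function, that is, a Borel map $[0,\infty)\to[0,1]$ with $a(0)=0$ and $a(r)=ra(1/r)$ for $r>0$. There is a $\phi$-invariant set $S$ on which $\mu$ and its image $\mu^\phi$ are equivalent, and off which they are singular. With $r={\rm d}\mu^\phi/{\rm d}\mu$ on $S$ and $r=0$ elsewhere, the kernel
\begin{equation}\label{eq:ALL}
f\longmapsto (a\circ r)\,(f\circ\phi)+(1-a\circ r)\,f
\end{equation}
is $\mu$-reversible.

This statement has an unwritten hypothesis, which is that observables commute. It is needed to define $r$ as a function, to form the minimum in the Metropolis rule $a(r)=1\wedge r$, and to keep a copy of the current state in case of rejection. None of these is available for a quantum system. The aim of this paper is to remove the hypothesis while keeping the quantitative properties of the Metropolis rule.

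\subsection{Contributions}

Theorem~\ref{thm:main} associates an exactly reversible channel with every triple $(\mu,\phi,a)$ in which $\mu$ is a normal state on a von Neumann algebra and $\phi$ is an involutive automorphism. On a commutative algebra the channel is \eqref{eq:ALL}, so the theorem contains that of \citet{ALL}. For the Metropolis choice of $a$ it also gives the mean cost, lower bounds on the acceptance probability and on the fidelity to the proposal, and a noncommutative form of Peskun's inequality between the rules of Metropolis and Barker. No constant is lost relative to the commutative setting. Proposition~\ref{prop:opt} states the senses in which the cost and the fidelity are optimal.

Theorem~\ref{thm:impl} shows that for a Gibbs state the channel can be simulated without knowing the partition function, with a number of queries that does not depend on the dimension. Theorem~\ref{thm:filter} shows that no rule which filters the proposal linearly in the energy basis can attain our fidelity bound, even up to a constant factor in the loss. Proposition~\ref{prop:group} replaces the involution by a finite group.

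The results have limits. For commutative algebras we recover the known kernel, whose Metropolis version is already optimal \citep{Tierney}. Our Peskun inequality is a comparison with the heat-bath channel, not with every reversible channel. Our simulation has cost polynomial in the inverse accuracy and is guaranteed only on warm inputs. Filter rules remain better in both of these respects, and they are quasi-local and accept non-unitary proposals, which we do not address.

\subsection{Involutions and quantum detailed balance in the literature}

The involutive formulation goes back to \citet{Tierney} and was developed by \citet{ALL}, \citet{NWEV} and \citet{GKM}. It has been extended to skew detailed balance with necessary conditions \citep{Thin}, to other bijections \citep{NW} and to several proposals \citep[see][]{GHKMS}. The most general version we know is that of \citet{CW}, who prove the theorem and a converse in enriched copy-discard categories. In all of these settings a state can be copied.

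The quantum Metropolis algorithm of \citet{Temme} uses phase estimation and undoes a rejected move by repeated measurement. \citet{CKG} obtained exact detailed balance with an efficient algorithm in continuous time; see also \citet{DLL} and, in infinite dimensions, \citet{BRS}. The work closest to ours is that of \citet{GCDK}. For full-rank density matrices they complete any balanced, trace non-increasing accept map to a reversible channel. They also point out that the known accept maps all depend linearly on the proposal. Their rule with a single Kraus operator is used with the proposal scaled down by a factor logarithmic in $\|H\|$, and is guaranteed to preserve ergodicity only for almost all proposals. The heat-bath channel comes from \citet{AC} and is studied as a sampler by \citet{KB} and \citet{Kim}.

Several of our ingredients are known. The least common majorant of two states appears in binary state discrimination \citep{Helstrom}. Our first accept operator is the smoothing contraction of \citet{DR}, and the fidelity estimate follows their argument. Our rejection mechanism is a first-return chain, similar in spirit to the loop of \citet{Temme}, and its mean duration is a version of the formula of \citet{Kac}. To our knowledge the resulting reversible channel, its Peskun inequality, its simulation and the separation from filter rules are new.

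\subsection{Notation and definitions}

\begin{itemize}
\item $M$ is a von Neumann algebra and $M_*^+$ is its cone of normal positive functionals. For $\nu\in M_*^+$, $s(\nu)$ is the support and $\nu(1)$ is the mass. A state is an element of $M_*^+$ of mass one.
\item An involution is a $*$-automorphism $\phi$ of $M$ with $\phi^2={\rm Id}$, and $\nu^\phi:=\nu\circ\phi$.
\item A channel is a normal, unital, completely positive map. We write composition by juxtaposition, so $\nu T=\nu\circ T$. As with Markov kernels, the leftmost factor of a product acts first on states.
\item $\nu^{1/2}$ is the vector representing $\nu$ in the standard form of $M$, a Hilbert space on which $M$ acts on both sides (Appendix~\ref{app:tools}). Inner products are antilinear in the first argument. The KMS form is
\[
\ip{x}{y}_\nu:=(x\nu^{1/2}\mid\nu^{1/2}y),\qquad \|x\|_\nu^2:=\ip{x}{x}_\nu .
\]
\item If $M$ is a matrix algebra and $\nu$ has density matrix $\rho$, then $\nu^{1/2}=\rho^{1/2}$ and $\ip{x}{y}_\nu=\tr(\rho^{1/2}x^*\rho^{1/2}y)$. If $M$ is commutative then $\ip{f}{g}_\nu=\int\bar fg\,{\rm d}\nu$.
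\item $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Trace distance is half the trace norm of a difference.
\end{itemize}

\section{Motivating example}

Let the target be a density matrix $\rho$ and let the proposal be a self-adjoint unitary $U$. Put $\sigma=U\rho U$. Classically, the accepted part of the target is $\rho\wedge\sigma$. For matrices there is no useful minimum. If $\rho$ and $\sigma$ are distinct pure states, however close, the only positive matrix below both is zero.

The maximum behaves better, and the classical algorithm can be written in terms of it alone. Apply $\phi$, stop with probability $\rho/(\rho\vee\sigma)$ evaluated at the new point, and otherwise repeat. The first round stops with probability $1\wedge r$. If it does not, the second round returns to the starting point, where the stopping probability is one. No copy of the starting point has been kept.

Now suppose that $\rho$ is invertible, and set
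\[
\delta=(\sigma-\rho)_+,\qquad \lambda=\rho+\delta=\tfrac12(\rho+\sigma+|\rho-\sigma|),\qquad v=\rho^{1/2}\lambda^{-1/2},\qquad w=\delta^{1/2}\lambda^{-1/2}.
\]
Then $v^*v+w^*w=1$, so $(v,w)$ is a measurement with outcomes ``stop'' and ``continue''. Stopping in round $n$ has Kraus operator $A_n=vU(wU)^{n-1}$. Since $\lambda$ commutes with $U$, the matrix $B=\lambda^{-1/2}U$ is Hermitian, and hence so is
\[
A_n\rho^{1/2}=\rho^{1/2}B\,\delta^{1/2}B\cdots B\,\delta^{1/2}B\,\rho^{1/2}.
\]
This implies quantum detailed balance for $A_n$. The loop may now last more than two rounds, so we must show that it ends, and determine how well it performs.

\section{General scenario}

\begin{defn}[Reversible channel]
A linear map $T\colon M\to M$ is $\nu$-symmetric if $\ip{x}{Ty}_\nu=\ip{Tx}{y}_\nu$ for all $x,y\in M$. A $\nu$-symmetric channel is called $\nu$-reversible.
\end{defn}

This is KMS detailed balance, and in the commutative case it is ordinary detailed balance. Taking $x=1$ shows that a $\nu$-reversible channel leaves $\nu$ invariant.

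The next lemma takes the place of the Radon--Nikodym theorem. All proofs are in Appendix~\ref{app:proofs}.

\begin{lem}[Test]\label{lem:test}
If $\nu\le\lambda$ in $M_*^+$, there is a unique $c\in M$ with $c\lambda^{1/2}=\nu^{1/2}$ and $c=c\,s(\lambda)$. Denote it by $[\nu/\lambda]$. Given $\lambda=\nu_1+\nu_2$ in $M_*^+$, let
\[
v=[\nu_1/\lambda]+1-s(\lambda),\qquad w=[\nu_2/\lambda],\qquad Vx=v^*xv,\qquad Wx=w^*xw .
\]
Then $V+W$ is a channel, and for all $x,y\in M$,
\begin{equation}\label{eq:test}
\ip{x}{Vy}_\lambda=\ip{x}{y}_{\nu_1},\qquad \ip{x}{Wy}_\lambda=\ip{x}{y}_{\nu_2}.
\end{equation}
In particular $V$ and $W$ are $\lambda$-symmetric, $\lambda V=\nu_1$ and $\lambda W=\nu_2$.
\end{lem}

We call $(V,W)$ the test of $\nu_1$ within $\lambda$.

\subsection{An abstract result}

Fix a state $\mu$ and an involution $\phi$. Let $\delta$ be the positive part in the Jordan decomposition of $\mu^\phi-\mu$, and put
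\[
\lambda:=\mu+\delta,\qquad \epsilon:=\tfrac12\|\mu-\mu^\phi\| .
\]
Let $(V,W)$ be the test of $\mu$ within $\lambda$.

\begin{alg}\label{alg}
Apply $\phi$, then perform the test $(V,W)$. On outcome $V$, stop. On outcome $W$, repeat.
\end{alg}

Write $N$ for the number of rounds. The branch $\{N=n\}$ and the whole algorithm are described by
\[
\Pi_n:=(\phi W)^{n-1}\phi V,\qquad \Pi:=\sum_{n\ge1}\Pi_n .
\]
In particular $\Pi_1x=k^*\phi(x)k$, where $k:=\phi(v)$ is the accept operator.

Two more objects enter the statement. Let $b=[\mu/(\mu+\mu^\phi)]$. The heat-bath map is
\[
Gx:=b^*xb+\phi(b^*xb).
\]
For faithful $\mu$ this is the generalized conditional expectation of \citet{AC} onto the fixed points of $\phi$. In the commutative case it is Barker's kernel.

A general acceptance function is obtained by thinning. For $t\in(0,1)$ put $\theta(t)=a(r)/(1\wedge r)$, where $r=(1-t)/t$, and put $\theta(0)=\theta(1)=1$. Then $0\le\theta\le1$ and $\theta(t)=\theta(1-t)$. The functional $\nu=\ip{\theta(b^*b)}{\cdot\,}_\mu$ satisfies $0\le\nu\le\mu$. Let $(V',W')$ be the test of $\nu$ within $\mu$. Let $\Pi'$ be the map $\Pi$ constructed for the state $\nu/\nu(1)$, or the identity if $\nu=0$. Define
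\[
\Pi^{(a)}:=V'\Pi'+W' .
\]

\begin{thm}\label{thm:main}
Let $\mu$ be a state on a von Neumann algebra $M$, and let $\phi$ be an involution of $M$. Then:
\begin{enumerate}
\item $\lambda^\phi=\lambda$ and $\lambda(1)=1+\epsilon$. Every other $\phi$-invariant element of $M_*^+$ dominating $\mu$ has strictly larger mass.
\item Each $\Pi_n$ is $\mu$-symmetric and $\Pi$ is a $\mu$-reversible channel. In particular Algorithm~\ref{alg} stops almost surely from every initial state.
\item From the initial state $\mu$,
\[
\mathbb E N=1+\epsilon,\qquad \mathbb P(N=1)\ge1-\epsilon,\qquad \re\mu(k)\ge1-\epsilon .
\]
\item For every $x\in M$,
\[
\ip{x}{x-\Pi x}_\mu\ \ge\ \ip{x}{x-Gx}_\mu .
\]
\item For every acceptance function $a$, $\Pi^{(a)}$ is a $\mu$-reversible channel. If $\mu$ and $\phi$ are a probability measure and an involution on $E$, and $M=L^\infty(E,\mu+\mu^\phi)$, then $\Pi^{(a)}$ equals \eqref{eq:ALL} $\mu$-almost everywhere, and $\Pi$ corresponds to $a(r)=1\wedge r$.
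\end{enumerate}
\end{thm}

Finite measures are covered by normalization. The last bound in (c) says that an accepted proposal is barely disturbed by the test. To interpret it, let $M$ be a matrix algebra and $\phi(x)=UxU$. For a completely positive map $Tx=\sum_iA_i^*xA_i$, define
\[
F(T):=\sum_i|\mu(UA_i)|^2 .
\]
This is the entanglement fidelity \citep{Schumacher} of $T$ to the proposal. Starting from a purification of $\mu$, it is the probability that the branch $T$ occurs and the result is found in the state that $U$ alone would have produced. Part (c) gives
\begin{equation}\label{eq:fid}
F(\Pi)\ge F(\Pi_1)=|\mu(k)|^2\ge(1-\epsilon)^2 .
\end{equation}

The bound on $\mathbb P(N=1)$ is an equality in the commutative case. The other two statements in (c) are optimal in the following senses.

\begin{prop}\label{prop:opt}
\begin{enumerate}
\item In round $n$ of Algorithm~\ref{alg}, replace the test by any normal completely positive maps $V_n,W_n$ whose sum is a channel. Let $\mu_1=\mu^\phi$ and $\mu_{n+1}=\mu_nW_n\phi$, so that $\mathbb EN=\sum_n\mu_n(1)$, and assume this is finite. Suppose that the scheme is exact, $\sum_n\mu_nV_n=\mu$, and passive, $\sum_n\mu_n(V_n+W_n)=\sum_n\mu_n$. Then $\mathbb EN\ge1+\epsilon$. Algorithm~\ref{alg} is exact and passive.
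\item For every $\epsilon\in[0,1]$ there are a state $\mu$ and a self-adjoint unitary $U$ in dimension three, with this value of $\epsilon$, such that every channel $T$ with $\mu T=\mu$ has $F(T)\le(1-\epsilon)^2$.
\end{enumerate}
\end{prop}

Classical coin tosses are always passive, since for them $V_n+W_n={\rm Id}$. Some such condition is needed, because otherwise a test could simply undo $\phi$.

Part (d) extends the comparison of the Metropolis and Barker rules by \citet{Peskun}. Write ${\rm Gap}(T)=\inf\{\ip{x}{x-Tx}_\mu:\mu(x)=0,\ \|x\|_\mu=1\}$.

\begin{cor}\label{cor:gap}
Let $\mu$ be faithful and let $\phi_1,\dots,\phi_J$ be involutions. Let $\bar\Pi$ and $\bar G$ be the averages of the corresponding maps $\Pi$ and $G$. Then ${\rm Gap}(\bar\Pi)\ge{\rm Gap}(\bar G)$, and every fixed point of $\bar\Pi$ is fixed by all the $\phi_j$. Hence ergodicity of the proposals always passes to $\bar\Pi$.
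\end{cor}

\begin{rem}
Refreshment and skew reversibility carry over from \citet[Propositions 1 and 3]{ALL}. Let $\pi$ be a state on another algebra $M_0$, and let $R\colon M\to M_0$ and $R^\dagger\colon M_0\to M$ be channels with $\ip{y}{Rx}_\pi=\ip{R^\dagger y}{x}_\mu$. Then $R\Pi R^\dagger$ is $\pi$-reversible, because $\ip{y}{R\Pi R^\dagger y'}_\pi=\ip{R^\dagger y}{\Pi R^\dagger y'}_\mu$. If $\vartheta$ is an involution with $\mu^\vartheta=\mu$, the adjoint of $\Pi\vartheta$ is $\vartheta\Pi=\vartheta(\Pi\vartheta)\vartheta$, which is skew detailed balance.
\end{rem}

\subsection{Densities and the test}

The classical algorithm is practical because it needs only an unnormalized log-density. The quantum counterpart is access to a Hamiltonian $H$ through a block-encoding (Appendix~\ref{app:tools}). Our test involves $\lambda^{-1/2}$, whose condition number can be exponential in $\|H\|$, and general algorithms for operators of this type have a cost that grows with it \citep{GLMQW}. That cost can be avoided.

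\begin{thm}\label{thm:impl}
Let $\mu$ have density matrix $e^{-H}/Z$, where $0\le H\le L$ and $L\ge1$, and let $\phi(x)=UxU$ for a self-adjoint unitary $U$. For $\eta\in(0,1)$ there is a quantum circuit with the following properties.
\begin{enumerate}
\item It acts on the system only through $(2L/\eta)^{O(1)}$ controlled calls to $U$, to a block-encoding of $H/L$ and to its inverse. It does not depend on $Z$ or on the dimension.
\item Let the input be any state of the system and a reference whose system marginal is at most $\beta\mu$. Then the outputs of the circuit and of $\Pi$ are within trace distance $\beta\eta$.
\end{enumerate}
\end{thm}

Since $\Pi$ preserves the bound $\beta\mu$, the error after $n$ steps is at most $n\beta\eta$. The proof treats one order of magnitude of $e^{-H}$ at a time. At each order, the much larger eigenvalues form a perturbation of comparatively small rank, and they can be truncated.

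\section{Beyond linear filters and involutions}

\subsection{Filter rules}

The Kraus operator $vU$ depends nonlinearly on $U$. We now show that the usual linear constructions cannot achieve \eqref{eq:fid}.

\begin{defn}[Filter rule]
Let $H$ be a Hermitian matrix with spectral projections $P_e$, and let $\mu$ have density proportional to $e^{-H}$. A filter rule for $H$ is a family of vectors $f_{e'e}$ in some Hilbert space such that, for every self-adjoint unitary $U$, the map
\[
T_Ux=A^*(1\otimes x)A,\qquad A=\sum_{e,e'}f_{e'e}\otimes P_{e'}UP_e,
\]
is $\mu$-symmetric and satisfies $T_U1\le1$.
\end{defn}

\begin{example}
The Davies rule has this form, as does any exactly balanced rule based on estimating the energy before and after the move. So do the operator Fourier transform of \citet{CKG} and the reweighting schemes of \citet{DLL} and \citet{GCDK}, once scaled so that $T_U1\le1$.
\end{example}

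\begin{thm}\label{thm:filter}
For every $\epsilon_0\in(0,1)$ there is a matrix $H$ with $0\le H\le1$ such that, for every filter rule for $H$, some self-adjoint unitary $U$ with $\epsilon\le\epsilon_0$ has
\[
1-F(T_U)\ge\epsilon_0^{2/3}/4000 .
\]
\end{thm}

The rule may be tuned to both $H$ and $\epsilon_0$. By comparison, $1-F(\Pi_1)\le2\epsilon_0$ for every such $H$ and $U$.

\subsection{Finite groups}

\begin{prop}\label{prop:group}
Let a group $\Gamma$ of finite order $m\ge2$ act on $M$ by $*$-automorphisms, and let $\mu$ be a state. Among the $\Gamma$-invariant elements of $M_*^+$ dominating $\mu$ there is one, $\lambda$, of least mass. Run Algorithm~\ref{alg} with the test of $\mu$ within $\lambda$, replacing $\phi$ in each round by an independent uniform element of $\Gamma\setminus\{1\}$. Then $\mathbb EN=\lambda(1)\le m$ from the initial state $\mu$, and parts (b) and (d) of Theorem~\ref{thm:main} hold with
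\[
Gx=\sum_{g\in\Gamma}g(b^*xb),\qquad b=\Big[\mu\Big/\sum_{g\in\Gamma}\mu g\Big].
\]
\end{prop}

\begin{example}
Let $\Gamma$ act by conjugation by the Pauli operators on a block of qubits, and let $\mu$ be faithful. Then $G$ is the block heat-bath channel of \citet{KB} and \citet{Kim}. Every lower bound on the spectral gap of a mixture of these channels therefore holds for the corresponding mixture of ours. This is a quantum counterpart of the improvement of the Gibbs sampler by \citet{Liu}.
\end{example}

\appendix

\section{Proofs}\label{app:proofs}

We use freely the properties of the KMS form listed in Appendix~\ref{app:tools}.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Since $\|\nu^{1/2}y\|^2=\nu(yy^*)$, the map $\lambda^{1/2}y\mapsto\nu^{1/2}y$ is a contraction. Extend it by zero on the orthogonal complement of $\lambda^{1/2}M$. It commutes with the right action, so it is an element $c$ of $M$ with the two required properties, and these properties determine it. Uniqueness also gives $s(\lambda)c=c$.

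For $c_i=[\nu_i/\lambda]$, the identity $\nu_1(yy^*)+\nu_2(yy^*)=\lambda(yy^*)$ gives $c_1^*c_1+c_2^*c_2=s(\lambda)$. Hence $v^*v+w^*w=1$. Finally $v\lambda^{1/2}=\nu_1^{1/2}=\lambda^{1/2}v^*$, so
\[
\ip{x}{Vy}_\lambda=(x\lambda^{1/2}v^*\mid\lambda^{1/2}v^*y)=\ip{x}{y}_{\nu_1},
\]
and likewise for $W$.
\end{proof}

Part (b) of the next lemma is a case of the concavity theorem of \citet{Lieb}. We include a short proof.

\begin{lem}\label{lem:contr}
\begin{enumerate}
\item If $T$ is $\nu$-symmetric and contracts the norm of $M$, then it contracts $\|\cdot\|_\nu$.
\item For $\nu_1,\nu_2\in M_*^+$ and $x\in M$, $\|x\|_{\nu_1}^2+\|x\|_{\nu_2}^2\le\|x\|^2_{\nu_1+\nu_2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Symmetry and the Cauchy--Schwarz inequality give $\|Tx\|_\nu^2\le\|x\|_\nu\|T^2x\|_\nu$. Iterating,
\[
\|Tx\|_\nu^{2^n}\le\|x\|_\nu^{2^n-1}\|T^{2^n}x\|_\nu\le\|x\|_\nu^{2^n-1}\nu(1)^{1/2}\|x\| .
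\]
Taking $2^n$-th roots and letting $n\to\infty$ proves (a). For (b), apply (a) to the channel $V+W$ of Lemma~\ref{lem:test} and use \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} Composition with $\phi$ changes the sign of $\mu^\phi-\mu$. By uniqueness of the Jordan decomposition, the negative part of $\mu^\phi-\mu$ is therefore $\delta^\phi$. Hence $\delta(1)=\epsilon$ and $\lambda=\mu^\phi+\delta^\phi=\lambda^\phi$. If $\mu+\delta'$ is $\phi$-invariant with $\delta'\ge0$, then $\mu^\phi-\mu=\delta'-\delta'^{\phi}$. So $2\epsilon\le2\delta'(1)$, and equality forces $\delta'=\delta$ by the same uniqueness.

\emph{Part (b).} By \eqref{eq:test},
\[
\ip{y}{\Pi_nx}_\mu=\ip{Vy}{\phi(W\phi)^{n-1}Vx}_\lambda .
\]
Both $\phi$ and $W$ are $\lambda$-symmetric, so the palindromic product $\phi(W\phi)^{n-1}$ is too. Thus $\Pi_n$ is $\mu$-symmetric.

Since $\phi V1=1-\phi W1$, we have $\sum_{j\le n}\Pi_j1=1-(\phi W)^n1$. The elements $(\phi W)^n1$ decrease to some $z$ with $0\le z\le\phi(w^*w)\le s(\lambda)$, and $z=\phi Wz$ by normality. It remains to show that $z=0$.

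By \eqref{eq:test} and Lemma~\ref{lem:contr}, $W$ induces an operator between $0$ and $1$ on the Hilbert space defined by $\ip{\cdot}{\cdot}_\lambda$. Since $\|z\|_\lambda=\|\phi Wz\|_\lambda\le\|Wz\|_\lambda$, we get $\|Wz-z\|_\lambda=0$, and then $\|z-\phi z\|_\lambda=0$. The functional $\nu_z=\ip{z}{\cdot\,}_\lambda\in M_*^+$ is therefore $\phi$-invariant, and
\[
\nu_z=\ip{Wz}{\cdot\,}_\lambda=\ip{z}{\cdot\,}_\delta\le\delta .
\]
So $\lambda-\nu_z$ is invariant and dominates $\mu$. Since $\lambda$ has least mass, $\lambda(z)=\nu_z(1)=0$, and hence $z=0$.

It follows that $\sum_n\Pi_n$ converges pointwise $\sigma$-weakly to a channel. This channel is $\mu$-symmetric because each $\ip{y}{\cdot\,}_\mu$ is normal.

\emph{Part (c).} Let $\mu_n=\mu\phi(W\phi)^{n-1}$, so that $\mu_n(1)=\mathbb P(N\ge n)$. From $\lambda=\mu+\lambda W$ and $\lambda=\lambda\phi$ we get $\lambda=\mu\phi+\lambda W\phi$. Iterating,
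\[
\lambda=\sum_{j\le n}\mu_j+\lambda(W\phi)^n .
\]
The last term has mass $\lambda((\phi W)^n1)$, which tends to zero. Therefore
\begin{equation}\label{eq:kac}
\sum_{n\ge1}\mu_n=\lambda .
\end{equation}
This gives $\mathbb EN=1+\epsilon$, and so $\mathbb P(N\ge2)\le\epsilon$.

Next, expanding $\|\lambda^{1/2}-\mu^{1/2}\|^2\le\|\lambda-\mu\|=\epsilon$ gives $(\lambda^{1/2}\mid\mu^{1/2})\ge1$. Since $1-\re v\ge0$ and $\mu^\phi\le\lambda$,
\[
1-\re\mu(k)=\mu^\phi(1-\re v)\le\lambda(1-\re v)=1+\epsilon-(\lambda^{1/2}\mid\mu^{1/2})\le\epsilon .
\]

\emph{Part (d).} Put $y=\Pi x$. From $\Pi=\phi V+\phi W\Pi$ we get $\phi y=Vx+Wy$. Write $y=p+q$ with $\phi p=p$ and $\phi q=-q$, so that $\ip{p}{q}_\lambda=0$. Pairing $p-q=Vx+Wy$ with $p$ and with $q$, and using \eqref{eq:test}, gives
\begin{align*}
\|p\|_\lambda^2&=\ip{p}{x}_\mu+\|p\|_\delta^2+\ip{p}{q}_\delta,\\
-\|q\|_\lambda^2&=\ip{q}{x}_\mu+\|q\|_\delta^2+\ip{q}{p}_\delta .
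\end{align*}
Take real parts and eliminate $\re\ip{p}{q}_\delta$. Since $\ip{y}{x}_\mu$ is real by (b),
\begin{equation}\label{eq:saddle}
\ip{\Pi x}{x}_\mu=2\re\ip{p}{x}_\mu-\big(\|p\|_\lambda^2-\|p\|_\delta^2\big)-\|q\|_\lambda^2-\|q\|_\delta^2 .
\end{equation}

Let $\bar\mu=(\mu+\mu^\phi)/2$. Then $\lambda=\bar\mu+\delta/2+\delta^\phi/2$ and $\|p\|_{\delta^\phi}=\|p\|_\delta$. Lemma~\ref{lem:contr}(b) therefore yields
\[
\|p\|_\lambda^2-\|p\|_\delta^2\ge\|p\|_{\bar\mu}^2 .
\]
For any $p'$ fixed by $\phi$, the computation that proved \eqref{eq:test} gives
\begin{equation}\label{eq:hb}
\ip{p'}{Gx}_{\bar\mu}=\ip{p'}{b^*xb}_{\mu+\mu^\phi}=\ip{p'}{x}_\mu .
\end{equation}
Apply this with $p'=p$ and with $p'=Gx$. Then \eqref{eq:saddle} gives
\[
\ip{\Pi x}{x}_\mu\le2\re\ip{p}{Gx}_{\bar\mu}-\|p\|_{\bar\mu}^2\le\|Gx\|_{\bar\mu}^2=\ip{Gx}{x}_\mu .
\]

\emph{Part (e).} By (b), $\Pi^{(a)}$ is a channel. By \eqref{eq:test},
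\[
\ip{y}{\Pi^{(a)}x}_\mu=\ip{y}{\Pi'x}_\nu+\ip{y}{x}_{\mu-\nu},
\]
and both terms are Hermitian forms. So $\Pi^{(a)}$ is $\mu$-reversible.

In the commutative case let $\rho={\rm d}\mu/{\rm d}(\mu+\mu^\phi)=b^2$, so that $\rho\circ\phi=1-\rho$. The set and the ratio in \eqref{eq:ALL} are $S=\{0<\rho<1\}$ and $r=(1-\rho)/\rho$ on $S$. The density of $\lambda$ is $\rho\vee(1-\rho)$, so
\[
v^2=\frac{\rho}{\rho\vee(1-\rho)},\qquad k^2=\frac{1-\rho}{\rho\vee(1-\rho)} .
\]
Thus $k^2=1\wedge r$ on $\{\rho>0\}$, and $v=1$ wherever $k<1$. It follows that $\Pi_1f=k^2(f\circ\phi)$ and $\Pi_2f=(1-k^2)f$. Their sum is unital, so the other $\Pi_n$ vanish.

Finally $h=\theta(\rho)$ is $\phi$-invariant and ${\rm d}\nu=h\,{\rm d}\mu$. Hence $\Pi'=\Pi$ on $\{h>0\}$, and $\Pi^{(a)}f=h\,\Pi f+(1-h)f$ on $\{\rho>0\}$. On that set $h\cdot(1\wedge r)=a\circ r$, which gives \eqref{eq:ALL}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
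For (a), let $\lambda'=\sum_n\mu_n$ and $\delta'=\sum_n\mu_nW_n$. The two hypotheses give $\lambda'=\mu+\delta'$, and the recursion gives $\lambda'=\mu^\phi+\delta'^{\phi}$. So $\lambda'$ is invariant and dominates $\mu$, and Theorem~\ref{thm:main}(a) applies. Algorithm~\ref{alg} satisfies the hypotheses by \eqref{eq:kac}, since $\lambda V=\mu$ and $\lambda W=\delta$.

For (b), take $\rho={\rm diag}(1-\epsilon,\epsilon,0)$ and let $U$ exchange the last two coordinates. The $(3,3)$ entry of $\sum_iA_i\rho A_i^*=\rho$ shows that $\epsilon(A_i)_{32}=0$. Hence $\mu(UA_i)=(1-\epsilon)(A_i)_{11}$. Unitality gives $\sum_i|(A_i)_{11}|^2\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The gap inequality follows by averaging Theorem~\ref{thm:main}(d). Let $G_j$ be the heat-bath channel of $\phi_j$. By \eqref{eq:hb}, $\ip{G_jy}{x}_\mu$ is a Hermitian form in $(y,x)$, so $G_j$ contracts $\|\cdot\|_\mu$ by Lemma~\ref{lem:contr}. If $\bar\Pi x=x$, then $\|x\|_\mu^2\le\ip{x}{\bar Gx}_\mu$. This forces $\|G_jx-x\|_\mu=0$ for every $j$. By faithfulness $x=G_jx$, which is fixed by $\phi_j$.
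\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impl}]
Implied constants are absolute. We use the unnormalized matrices $\rho=e^{-H}$, $\sigma=U\rho U$, $\delta=(\sigma-\rho)_+$ and $\lambda=\rho+\delta$. Then $e^{-L}\le\lambda\le2$ and $\tr\lambda\le2Z$, and the dimension is at most $e^LZ$. With a small absolute constant $c_0$, set
\[
\eta_1=c_0\eta^2,\qquad\Lambda=L+\log(1/\eta_1),\qquad\eta_2=\eta_1/\Lambda .
\]

\emph{Step 1: the test as a sign function.} Let
\[
X=\begin{pmatrix}0&\rho^{1/2}&\delta^{1/2}\\ \rho^{1/2}&0&0\\ \delta^{1/2}&0&0\end{pmatrix}.
\]
The first block column of $|X|$ is $(\lambda^{1/2},0,0)$, and that of $\sgn X$ is the isometry $\mathbf v=(0,v,w)$. The nonzero eigenvalues $x$ of $X$ satisfy $\big|\log|x|\big|\le L$, and $\|X\|_2^2\le4Z$.

Let $\mathcal T=\{e^{j\eta_1}:j\in\mathbb Z,\ |j\eta_1|\le\Lambda\}$, and define
\[
\mathcal R^0_{t,\pm}=(X/t\pm i)^{-1},\qquad Y^0=\frac{\eta_1}{\pi}\sum_{t\in\mathcal T}\big(\mathcal R^0_{t,+}+\mathcal R^0_{t,-}\big).
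\]
At an eigenvalue $x\ne0$ the summand equals $\sgn(x)/\cosh(\log t-\log|x|)$, and at $x=0$ it vanishes. The function $1/\cosh$ is unimodal, has integral $\pi$ and decays exponentially. Comparing the sum with the integral gives $\|Y^0-\sgn X\|=O(\eta_1)$.

\emph{Step 2: truncation at one scale.} By Lemma~\ref{lem:rat} there is a rational function $f$ of degree $d=O(\Lambda^4)$ within $\eta_2e^{-L/2}$ of $\sqrt{x_+}$ on $[-1,1]$. Put $K=\eta_2^{-2}$ and $R=(2d+1)K\eta_2^{-4}$. For $t\in\mathcal T$ define
\[
\rho_t=\min(\rho,Rt^2),\qquad\sigma_t=U\rho_tU,\qquad\delta_t=(\sigma_t-\rho_t)_+ ,
\]
and let $X_t$ be $X$ with $\rho_t,\delta_t$ in place of $\rho,\delta$. We add an absorbing term which damps the truncated directions:
\[
A=1_3\otimes\frac{\rho_t+\sigma_t}{Kt^2},\qquad \mathcal R_{t,\pm}=\big(X_t/t\pm i(1+A)\big)^{-1}.
\]
We claim that
\begin{equation}\label{eq:scale}
\|(\mathcal R_{t,\pm}-\mathcal R^0_{t,\pm})X\|_2=O(\eta_2\sqrt Z).
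\end{equation}

Write $C=(1+A)^{-1/2}=1_3\otimes c$. Then $\mathcal R_{t,\pm}=C(CX_tC/t\pm i)^{-1}C$ is a product of three contractions. The resolvent identity and the bound $\|\mathcal R^0_{t,\pm}X\|\le t$ show that the left side of \eqref{eq:scale} is at most
\[
\|C(X-X_t)\|_2+t\|CA\|_2 .
\]
The second term is small, because $t^2\|CA\|_2^2\le t^2\tr A\le6Z/K$. For the first,
\[
\|C(X-X_t)\|_2^2=2\|c(\rho^{1/2}-\rho_t^{1/2})\|_2^2+2\|c(\delta^{1/2}-\delta_t^{1/2})\|_2^2 .
\]

Let $P$ be the spectral projection of $\rho$ onto $(Rt^2,\infty)$. Its rank is at most $Z/(Rt^2)$. Since $c^2\le(1+\rho_t/(Kt^2))^{-1}$,
\begin{equation}\label{eq:high}
\|c(\rho^{1/2}-\rho_t^{1/2})\|_2^2\le\tr(c^2\rho P)\le ZK/R\le\eta_2^4Z .
\end{equation}

The matrices $\sigma-\rho$ and $\sigma_t-\rho_t$ have spectra in $[-1,1]$, and their difference has rank at most $2Z/(Rt^2)$. By Lemma~\ref{lem:rat} and the bound on the dimension,
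\[
\delta^{1/2}-\delta_t^{1/2}=E_1+E_2,\qquad\rank E_1\le\frac{2dZ}{Rt^2},\qquad\|E_2\|_2\le2\eta_2\sqrt Z,
\]
where $E_1=f(\sigma-\rho)-f(\sigma_t-\rho_t)$. Let $P'$ project onto the range of $cE_1$, and put $B=cP'c$, so that $0\le B\le c^2\le1$. Splitting with $P'$ and $1-P'$ on the left gives
\begin{equation}\label{eq:split}
\|c(\delta^{1/2}-\delta_t^{1/2})\|_2\le(\tr B\delta)^{1/2}+(\tr B\delta_t)^{1/2}+\|E_2\|_2 .
\end{equation}

From $\rho\le\rho_t+\rho P$, $c\rho_tc\le Kt^2$ and \eqref{eq:high} we obtain
\[
\tr B\rho\le Kt^2\rank P'+ZK/R\le(2d+1)ZK/R=\eta_2^4Z .
\]
The same bound holds for $\sigma$, and hence for $\rho_t$ and $\sigma_t$. Now $\delta=P_+(\sigma-\rho)$ for a projection $P_+$, so the Cauchy--Schwarz inequality gives
\[
\tr B\delta\le(Z\tr B^2\sigma)^{1/2}+(Z\tr B^2\rho)^{1/2}\le2\eta_2^2Z .
\]
The same argument applies to $\delta_t$. Substituting in \eqref{eq:split} completes the proof of \eqref{eq:scale}.

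\emph{Step 3: a unitary.} Define $Y$ as $Y^0$, with $\mathcal R_{t,\pm}$ in place of $\mathcal R^0_{t,\pm}$. It is Hermitian. The weights in the sum total $O(\Lambda)$, so Step~1 and \eqref{eq:scale} give
\[
\|(Y-\sgn X)X\|_2=O(\eta_1\sqrt Z).
\]
Let $\mathcal U=-ie^{i\pi Y/2}$. For $s=\pm1$ and any vector $\psi$, the spectral theorem gives $\|(\mathcal U-s)\psi\|\le\frac\pi2\|(Y-s)\psi\|$. Applying this to an eigenbasis of $X$ yields $\|(\mathcal U-\sgn X)|X|\|_2=O(\eta_1\sqrt Z)$. The first block column $\tilde{\mathbf v}$ of $\mathcal U$ is thus an isometry with
\begin{equation}\label{eq:iso}
\|(\tilde{\mathbf v}-\mathbf v)\lambda^{1/2}\|_2=O(\eta_1\sqrt Z).
\end{equation}

\emph{Step 4: cost.} Here ``polynomial'' means $(2L/\eta)^{O(1)}$. Call a matrix accessible if, for every $\chi\in(0,1)$, some matrix within $\chi$ of it in operator norm has a block-encoding with polynomial normalization that uses $(2L/(\eta\chi))^{O(1)}$ calls. By Appendix~\ref{app:tools}, accessibility is preserved by each of the following operations:
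\begin{itemize}
\item adjoints, products, tensoring with a fixed $3\times3$ matrix, and linear combinations with polynomially many polynomially bounded coefficients;
\item applying to a Hermitian matrix a real function whose supremum and $\frac12$-H\"older constant on the relevant interval are polynomial.
\end{itemize}
For the second operation, approximate the function by a Bernstein polynomial, whose degree can be taken to be $(2L/(\eta\chi))^{O(1)}$. Expanding in Chebyshev polynomials shows that an error in the Hermitian argument is amplified by a factor of the same form.

Whatever the value of $t$, the matrix $\rho_t/t^2=\min(e^{-H}/t^2,R)$ is a function of $H$ that is bounded by $R$ and $R$-Lipschitz. So it is accessible, and therefore so are $\sigma_t/t^2$, $A$, $X_t/t$ and $D=X_t/t\pm i(1+A)$. Since $\|D^{-1}\|\le1$, we have $\mathcal R_{t,\pm}=g(D^*D)D^*$ with $g(x)=1/\max(x,1)$. These operations are nested to a bounded depth and $|\mathcal T|$ is polynomial, so $Y$ is accessible. Hamiltonian simulation now implements $\mathcal U$ within $\eta_1$ with polynomially many calls. No step uses $Z$ or the dimension.

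\emph{Step 5: the loop.} Run Algorithm~\ref{alg} for at most $N_0=\lceil4/\eta\rceil$ rounds. For the test, apply $\tilde{\mathbf v}$, measure the block index, and continue only on the third block.

Compare this with the exact algorithm cut off after $N_0$ rounds. After purifying the input and retaining all outcomes, each is a product of $N_0$ isometries. By \eqref{eq:kac}, the subnormalized state entering the $n$-th exact test is at most $\beta\lambda/Z$. Telescoping and \eqref{eq:iso} therefore bound the distance between the outputs by $O(N_0\sqrt\beta\,\eta_1)$. As $\beta\ge1$, this is at most $\beta\eta/2$ when $c_0$ is small. The cut-off changes the exact output by at most $\mathbb P(N>N_0)\le2\beta/N_0\le\beta\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Let $m=\lceil\epsilon_0^{-2/3}\rceil\ge2$ and $\omega=m^{-1/2}$. Let $H$ be the direct sum of $m$ copies of ${\rm diag}(0,\omega)$, and label its two energies $0$ and $1$. Their probabilities under $\mu$ satisfy $p_1/p_0=e^{-\omega}$, $p_0\ge p_1\ge1/4$ and $p_0p_1\ge1/6$. For any $U$,
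\[
F(T_U)=\Big\|\sum_{i,j}\pi_{ij}f_{ij}\Big\|^2,\qquad\pi_{ij}=\mu(UP_iUP_j),
\]
where the $\pi_{ij}$ form a probability distribution.

For real $c,s$ with $c^2+s^2=1$, write $U_{c,s}=\left(\begin{smallmatrix}c&s\\s&-c\end{smallmatrix}\right)$. Using $U_{1,0}$ or $U_{0,1}$ on every copy, the condition $T_U1\le1$ shows that $\|f_{ij}\|\le1$ for all $i,j$.

We use two test proposals. The first is $U_{1,0}$ on every copy, and has $\epsilon=0$. The second is $U_{0,1}$ on one copy and $U_{1,0}$ on the others, and has $\epsilon=(p_0-p_1)/m\le m^{-3/2}\le\epsilon_0$. Let $\ell>0$ be any upper bound on $1-F(T_U)$ for both, and put $\gamma=\ip{f_{00}}{f_{01}}$.

The first proposal gives
\[
p_0(1-\|f_{00}\|^2)+p_1(1-\|f_{11}\|^2)+p_0p_1\|f_{00}-f_{11}\|^2\le\ell .
\]
Hence $\|f_{ii}\|^2\ge1-4\ell$ and $\|f_{00}-f_{11}\|\le\sqrt{6\ell}$. For the second, expand $1-F(T_U)$ as the sum of the nonnegative terms $\pi_{ij}\pi_{i'j'}(1-\re\ip{f_{ij}}{f_{i'j'}})$. Since $\pi_{00}=(1-1/m)p_0$ and $\pi_{01}=p_1/m$,
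\begin{equation}\label{eq:lb1}
\ell\ge2\pi_{00}\pi_{01}(1-|\gamma|)\ge\frac{1-|\gamma|}{6m}.
\end{equation}

The rule must also be valid for the proposal equal to $U_{c,s}$ on every copy, where $c,s>0$ and $s/c=2\sqrt\ell$. Let $e_{ij}$ denote the matrix units, repeated on every copy. The symmetry $\ip{e_{01}}{T_Ue_{00}}_\mu=\ip{T_Ue_{01}}{e_{00}}_\mu$ reads
\[
\sqrt{p_0p_1}\,cs\,\gamma=p_0\,cs\,\ip{f_{10}}{f_{00}},
\]
so $\ip{f_{10}}{f_{00}}=e^{-\omega/2}\gamma$. On each copy, the off-diagonal entry of $T_U1$ is therefore
\[
cs\big(\gamma-\ip{f_{10}}{f_{11}}\big)=cs\big((1-e^{-\omega/2})\gamma+\ip{f_{10}}{f_{00}-f_{11}}\big).
\]
The matrix $1-T_U1$ is positive, and its diagonal entries are at most $s^2+4\ell c^2=4cs\sqrt\ell$. The same bound then holds for the modulus of the off-diagonal entry. Since $1-e^{-\omega/2}\ge\omega/3$,
\begin{equation}\label{eq:lb2}
\omega|\gamma|/3\le(4+\sqrt6)\sqrt\ell\le7\sqrt\ell .
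\end{equation}

If $|\gamma|\le1/2$, then \eqref{eq:lb1} gives $\ell\ge1/(12m)$. Otherwise \eqref{eq:lb2} gives $\ell\ge1/(1764m)$. The result follows because $m\le2\epsilon_0^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:group}]
Consider the invariant functionals in $M^*$ that dominate $\mu$ and have mass at most $m$. They form a weak$^*$ compact set containing $\sum_g\mu g$, so one of them has least mass. Its normal part is again invariant and dominates $\mu$, so the minimizer $\lambda$ is normal. Put $\delta=\lambda-\mu$.

Let $\mathsf A=m^{-1}\sum_gg$. The proposal is the $\lambda$-reversible channel
\[
Q=\frac1{m-1}\sum_{g\ne1}g=\mathsf A-\frac{{\rm Id}-\mathsf A}{m-1}.
\]
Replace $\phi$ by $Q$ in the proofs of Theorem~\ref{thm:main}(b) and \eqref{eq:kac}. The only point to check is that $\nu_z$ is $\Gamma$-invariant. This holds because $\|z-Qz\|_\lambda=0$ implies $\|z-\mathsf Az\|_\lambda=0$.

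For (d), take $y=\Pi x$, $p=\mathsf Ay$ and $q=y-p$. The equation $y=Q(Vx+Wy)$ becomes $p-(m-1)q=Vx+Wy$. So \eqref{eq:saddle} holds with $(m-1)\|q\|_\lambda^2$ in place of $\|q\|_\lambda^2$. With $\bar\mu=\mu\mathsf A$ we have $\lambda=\bar\mu+m^{-1}\sum_g\delta g$, and Lemma~\ref{lem:contr}(b) again gives $\|p\|_\lambda^2-\|p\|_\delta^2\ge\|p\|_{\bar\mu}^2$. For $\Gamma$-invariant $p'$,
\[
\ip{p'}{Gx}_{\bar\mu}=\ip{p'}{b^*xb}_{m\bar\mu}=\ip{p'}{x}_\mu .
\]
The proof ends as before.
\end{proof}

\section{Operator theory tools}\label{app:tools}

\subsection{Standard results}

\paragraph{Standard form \citep{Haagerup}.}
Every von Neumann algebra $M$ acts faithfully and normally on a Hilbert space equipped with an antiunitary involution $J$ and a self-dual cone $\mathcal P$ of $J$-fixed vectors. Write $\zeta y:=Jy^*J\zeta$. The following hold.
\begin{itemize}
\item $JMJ$ is the commutant of $M$, and $x\mathcal Px^*\subset\mathcal P$ for $x\in M$.
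\item Each $\nu\in M_*^+$ equals $(\nu^{1/2}\mid\cdot\,\nu^{1/2})$ for a unique $\nu^{1/2}\in\mathcal P$. The support $s(\nu)$ is the projection onto the closure of $\nu^{1/2}M$.
\item $\|\nu^{1/2}-\lambda^{1/2}\|^2\le\|\nu-\lambda\|$ for $\nu,\lambda\in M_*^+$ (the Powers--St{\o}rmer inequality).
\item Every $*$-automorphism is implemented by a unitary that commutes with $J$ and preserves $\mathcal P$.
\end{itemize}

It follows that $\|x\|_\nu^2=(\nu^{1/2}\mid x^*\nu^{1/2}x)\ge0$, so the KMS form is Hermitian and positive semidefinite. It is homogeneous in $\nu$, and for every automorphism $g$,
\[
\ip{1}{x}_\nu=\nu(x),\qquad\|x\|_\nu^2\le\nu(1)\|x\|^2,\qquad\ip{gx}{gy}_\nu=\ip{x}{y}_{\nu g}.
\]
Left and right multiplications commute, so for $0\le h\le1$ the normal functional $\ip{h}{\cdot\,}_\nu$ lies between $0$ and $\nu$. If $\nu$ is faithful with modular operator $\Delta$, then $\|x\|_\nu=\|\Delta^{1/4}x\nu^{1/2}\|$, which is a norm.

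\paragraph{Decompositions \citep[Chapter III]{Takesaki}.}
Every self-adjoint normal functional $f$ can be written in exactly one way as $f_+-f_-$ with $f_\pm\in M_*^+$ and $\|f\|=f_+(1)+f_-(1)$. Every functional in $M^*$ is uniquely the sum of a normal and a singular part. Taking the normal part is linear, preserves positivity and commutes with automorphisms.

\paragraph{Block-encodings \citep{GSLW}.}
A block-encoding of $A$ with normalization $\alpha$ is a unitary on the system and some ancillas whose corner, with the ancillas in the zero state, is $A/\alpha$. The one given in Theorem~\ref{thm:impl} has corner $H/L$. From block-encodings one can build the following.
\begin{itemize}
\item Block-encodings of adjoints, products and linear combinations $\sum_jc_jA_j$, with one call to each constituent. Normalizations multiply for products, and give $\sum_j|c_j|\alpha_j$ for linear combinations.
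\item For Hermitian $A$ and a real polynomial $p$ of degree $n$ with $|p|\le1/2$ on $[-1,1]$, a block-encoding of $p(A/\alpha)$ with $O(n)$ calls.
\item For Hermitian $A$, an implementation of $e^{iA}$ within $\chi$ with $O(\alpha+\log(2/\chi))$ calls.
\end{itemize}

\paragraph{Rational approximation \citep{Newman}.}
For $\chi\in(0,1)$ there is an even real rational function of degree $O(\log^2(2/\chi))$ within $\chi$ of $|x|$ on $[-1,1]$.

\subsection{Rational functions and rank}

\begin{lem}\label{lem:rat}
For $\chi\in(0,1)$ there is a real rational function $f$ of degree $d=O(\log^4(2/\chi))$ within $\chi$ of $\sqrt{x_+}$ on $[-1,1]$. For Hermitian matrices $A,B$ with spectra in $[-1,1]$,
\[
\rank\big(f(A)-f(B)\big)\le d\,\rank(A-B).
\]
\end{lem}

\begin{proof}
Let $u(x^2)$ be Newman's approximant with accuracy $\chi_0=\chi^2/4$. Then $u$ is within $\chi_0$ of the square root on $[0,1]$. The function
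\[
g(x)=\frac{x+u(x^2)+\chi_0}{2+2\chi_0}
\]
maps $[-1,1]$ into $[0,1]$ and is within $\chi_0$ of $x_+$. So $f=u\circ g$ has the stated degree, and its error is at most $\chi_0+\sqrt{\chi_0}\le\chi$.

Write $f=p/q$ in lowest terms, so that $q$ has no zero in $[-1,1]$. There are polynomials $g_j$ with $p(x)q(y)-q(x)p(y)=\sum_{j=0}^{d-1}x^j(x-y)g_j(y)$. Hence
\[
q(A)\big(f(A)-f(B)\big)q(B)=\sum_{j=0}^{d-1}A^j(A-B)g_j(B),
\]
and the rank bound follows.
\end{proof}

\end{document}
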